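\documentclass[pra,notitlepage,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{List decoding of quantum models for random-basis measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum model of $n$ qubits replaces each pure state by a quantum message and each basis by a POVM, through arbitrary nonlinear rules, so that the measurement statistics are reproduced. We ask whether the message must contain the state. Fix $0<\alpha<1$ and let $k=\lfloor 1/(1-\alpha)\rfloor$. Suppose that the messages have at most $2^{\alpha n}$ qubits and that the total variation error, averaged over Haar random states and bases, tends to zero as $n$ grows. We prove that a fixed channel turns one message into $k$ registers such that, with average probability tending to one, some register holds the state or its complex conjugate. When $1/(1-\alpha)$ is not an integer, $k$ registers are necessary, and the fidelity that can be guaranteed with one register is asymptotically exactly $1/k$. As an application, for large $n$ and small constant error, a message of $n-1$ qubits and $2^{\alpha n}$ classical bits cannot simulate $n$ qubits.
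\end{abstract}

\maketitle

\section{Introduction}

Alice is given the description of a unit vector $\psi\in\bbC^D$, and Bob the description of a unitary $U$ with columns $u_1,\dots,u_D$. After receiving one message, Bob should output $z\in[D]$ with probability $p(z|\psi,U)=|\langle u_z|\psi\rangle|^2$. A solution is a \emph{quantum model} in the sense of Stark and Harrow~\cite{SH}. It consists of states $\rho_\psi$ and POVMs $(E_{Uz})_{z=1}^D$ on a space $B=\bbC^d$, and it produces the distribution $p'(z|\psi,U)=\tr(\rho_\psi E_{Uz})$. We assume only that $\rho_\psi$ and $E_{Uz}$ are measurable functions of $\psi$ and $U$.

Stark and Harrow used nonlinear maps to compress finite models with low-rank measurements exponentially, avoiding a no-go theorem for channels~\cite{HMS}. A good model can therefore look very different from the system that generated the data. For complete measurements we ask whether $\psi$ must nevertheless be physically recoverable from $\rho_\psi$. The question arises in two settings.
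\begin{itemize}
\item \emph{Interpreting data.} An uncharacterized memory reproduces the statistics of a $D$-level system. Does it store the state, given only a very loose bound on its size?
\item \emph{One-way communication.} Alice can send $\psi$ using $\log_2D$ qubits, or describe it to constant accuracy using $O(D)$ bits. What do the protocols between these extremes look like?
\end{itemize}
We answer the question asymptotically for messages of $D^\alpha$ qubits, for every fixed $\alpha<1$ outside a discrete set of thresholds.

\medskip
\emph{Main results.} From now on $\psi$ and $U$ are independent and Haar distributed. The \emph{error} and the \emph{Holevo information} of a model are
\[
\delta=\E\,\frac12\sum_z\bigl|p'(z|\psi,U)-p(z|\psi,U)\bigr|,\qquad
\chi=\E\tr\rho_\psi(\ln\rho_\psi-\ln\rho),\qquad \rho=\E\rho_\psi .
\]
We always have $\chi\le\ln d$. Finite shared randomness or entanglement can be counted as part of $B$, and a message of $q$ qubits then has $\chi\le 2q\ln2$.

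Complex conjugation of all states and measurements gives an exact model, so a decoder must be allowed to return $\bar\psi$ together with a flag saying so. We call $R=\bbC^D\oplus\bbC^D$ a \emph{register} and set
\[
\pi_\psi=\proj{\psi}\oplus\proj{\bar\psi},\qquad L_\psi=I-(I-\pi_\psi)^{\otimes k}.
\]
The projector $L_\psi$ tests whether at least one of $k$ registers holds the state. A \emph{$k$-decoder} is a channel $\cR$ from $B$ to $R^{\otimes k}$. It has no access to $\psi$ or $U$. The optimal success probability is
\[
P_k=\max_{\cR}\ \E\tr\bigl(L_\psi\,\cR(\rho_\psi)\bigr).
\]
In particular, $P_1$ is the best average fidelity for recovering $\psi$ up to flagged conjugation.

\begin{theorem}\label{thm:main}
For every integer $k\ge1$ and every $\eta>0$ there is $c>0$ with the following property. Every model with
\begin{equation}\label{eq:size}
1+\chi\le c\,D^{k/(k+1)}
\end{equation}
satisfies
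\begin{itemize}
\item[(i)] $P_k\ge1-\eta$ if $\delta\le c$;
\item[(ii)] $P_k\ge(1/e-\delta)^2-\eta$ if $\delta\le1/e$.
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{sec:tail} and~\ref{sec:decoding}. The constant $c$ depends on neither $D$ nor $d$. A uniformly random output has error $(1-1/D)^D\to1/e$, so part (ii) gives a positive bound whenever the model beats blind guessing by a constant.

Lists cannot be avoided, because Alice can hide $\psi$ among decoys and still let Bob sample correctly. The next theorem is proven in Section~\ref{sec:decoys}.

\begin{theorem}\label{thm:decoys}
Let $r\ge1$ and $\eps\in(0,1)$, and suppose that $M=\lceil3\eps^{-2/r}D^{1-1/r}\rceil$ is at most $D$. There is a model with $\ln d=rM\ln D$ and $\delta\le\eps$ such that $P_j\le j/r+j/\sqrt D$ for all $j$.
\end{theorem}

Taking $r=k+1$ shows that, for small $\eta$, condition~\eqref{eq:size} is optimal up to a factor $O(\ln D)$. Together the two theorems give a staircase.

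\begin{corollary}\label{cor:stairs}
Let $0<\alpha<1$, suppose that $1/(1-\alpha)$ is not an integer, and put $k=\lfloor1/(1-\alpha)\rfloor$. Every sequence of models with $D\to\infty$, $\log_2d\le D^\alpha$ and $\delta\to0$ satisfies
\[
\liminf P_j\ge\min\{1,j/k\}\qquad\text{for every fixed }j .
\]
Some such sequence has $P_j\to\min\{1,j/k\}$ for every $j$.
\end{corollary}

Thus the guaranteed fidelity is $1$ for $\alpha<1/2$, is $1/2$ for $1/2<\alpha<2/3$, is $1/3$ for $2/3<\alpha<3/4$, and so on. On every step, the state can be recovered almost perfectly as a member of a list. This leads to a strong form of incompressibility.

\begin{theorem}\label{thm:hybrid}
Fix $0<\alpha<1$ and $\eta>0$. There is $\delta_0>0$ such that the following holds for all sufficiently large $D$. Suppose that the messages of a model consist of a $d_q$-dimensional quantum system and at most $D^\alpha$ classical bits. If $\delta\le\delta_0$, then $d_q\ge(1-\eta)D$. If $\delta\le1/e$, then $d_q\ge\bigl((1/e-\delta)^2-\eta\bigr)D$.
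\end{theorem}

Corollary~\ref{cor:stairs} and Theorem~\ref{thm:hybrid} are derived in Section~\ref{sec:implications}.

\medskip
\emph{Implications.} Theorem~\ref{thm:main} is a self-testing statement for prepare-and-measure experiments~\cite{TKVRB,MO,NPVA}. The closest result is the robust Wigner theorem of Navascu\'es, P\'al, V\'ertesi and Ara\'ujo~\cite{NPVA}. They certify arbitrary finite ensembles of pure states up to a unitary or antiunitary, with error bounds that depend on $D$. They assume that the messages lie, at least approximately, in a space of dimension $D$, and they observe that this kind of certification fails in dimension $D+1$. Our conclusion is weaker in that it holds on average and allows a channel. In return, the tolerated error is independent of $D$, and the dimension of the model may be as large as $\exp(D^\alpha)$.

Montanaro~\cite{Mon} proved that simulating arbitrary measurements on $\psi$ to small constant error takes $\Omega(D)$ classical bits, even with interaction. Kretschmer \emph{et al.}~\cite{Kre} proved a nearly linear one-way bound for a cross-entropy version of the task and used it in an experiment. These bounds concern classical messages. Theorem~\ref{thm:hybrid} shows that in the one-way setting, for $D=2^n$, even $n-1$ free qubits do not bring the classical cost down to $D^\alpha$.

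The proof of Theorem~\ref{thm:main} first uses a Gibbs variational principle to replace the model by a low-degree polynomial in a Gaussian vector. The idea of passing from small entropy to low degree in this way comes from the work of Lee, Raghavendra and Steurer on psd factorizations~\cite{LRS}. A polynomial of degree $m$ is a state of at most $m$ bosons, and we show that a successful Bob must name a mode that one of them occupies. The main step converts this ability into $k$ registers, one of which is entangled with a boson. Relations between guessing and entanglement are known for a single particle~\cite{BCW}. Here there are many particles, and the staircase reflects the bosonic birthday problem~\cite{AK}: collisions of $k+1$ particles begin at $m\approx D^{k/(k+1)}$.

\section{Models with decoys}\label{sec:decoys}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A superscript $(i)$ means that an operator acts on the $i$th register.

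\begin{proof}[Proof of Theorem~\ref{thm:decoys}]
Alice privately draws $r-1$ Haar random states and inserts $\psi$ among them at a uniformly random position. This gives a list $\phi_1,\dots,\phi_r$. She sends $M$ copies of each $\phi_i$. Bob measures all copies in the basis $U$. Let $c_i(z)$ be the number of copies of $\phi_i$ with outcome $z$, and set
\[
w_z=\prod_{i=1}^rc_i(z),\qquad w=\sum_zw_z,\qquad \lambda=M^r/D^{r-1}.
\]
Bob outputs $z$ with probability $q_z=w_z/w$, or $q_z=1/D$ if $w=0$.

For fixed $\psi$ and $U$ we have $\E w_z=\lambda\,p(z|\psi,U)$. Since $w_z=wq_z$,
\[
\sum_z|p'(z|\psi,U)-p(z|\psi,U)|=\sum_z\bigl|\E\,q_z(1-w/\lambda)\bigr|\le\E|1-w/\lambda| .
\]
After averaging over $\psi$ as well, the $r$ batches are independent, and
\[
\E\,c_i(z)c_i(z')=M(M-1)\frac{1+\one[z=z']}{D(D+1)}+\one[z=z']\frac MD .
\]
This is at most $(M/D)^2$ for $z\ne z'$ and at most $3M/D$ for $z=z'$. Hence $\E w^2\le\lambda^2+3^r\lambda$ and $\delta\le\frac12\sqrt{3^r/\lambda}\le\eps$.

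The position of $\psi$ is independent of the list. For $j$ registers we have $L_\phi\le\sum_{l=1}^j\pi_\phi^{(l)}$, so
\[
P_j\le\frac1r\,\E\Bigl\|\sum_iL_{\phi_i}\Bigr\|\le\frac jr\,\E\Bigl\|\sum_i\proj{\phi_i}\Bigr\| .
\]
The last norm equals the norm of the Gram matrix of the list. The off-diagonal part of that matrix has expected squared Hilbert--Schmidt norm $r(r-1)/D$. The expectation is therefore at most $1+r/\sqrt D$.
\end{proof}

\section{Tail bounds for Gaussian matrix polynomials}\label{sec:tail}

This section proves the estimate that fixes the length of the list. It makes no reference to models.

\subsection{Fock space}

Identify $\bbC^D$ with $\bbR^{2D}$, and let $J$ be the real matrix that represents multiplication by $i$. The map $v\mapsto(v\oplus\bar v)/\sqrt2$ extends to a unitary from $\bbR^{2D}\otimes\bbC$ to $R$. We use it to give $R$ a basis $(\ket\mu)_{\mu=1}^{2D}$. In this basis, for a unit vector $u\in\bbR^{2D}$,
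\begin{equation}\label{eq:pi}
\pi_u=uu^\tp+J^\tp uu^\tp J .
\end{equation}

Let $\cF$ be the complex $L^2$ space of a standard Gaussian vector $x\in\bbR^{2D}$. We recall its standard description~\cite{Janson}. The operator $a_\mu=\partial_\mu$ has adjoint $a_\mu^\dagger=x_\mu-\partial_\mu$. The number operator is
\[
N=\sum_\mu a_\mu^\dagger a_\mu=x\cdot\nabla-\Delta .
\]
Its eigenspace $\cF_\ell$ for the eigenvalue $\ell$ is identified with the symmetric subspace of $R^{\otimes\ell}$, so that $a_\mu^\dagger v$ is $\sqrt{\ell+1}$ times the symmetric projection of $\ket\mu\otimes v$. The sum $\cF_{\le m}$ of the eigenspaces with $\ell\le m$ consists of the polynomials of degree at most $m$. For matrices $Z_\mu$ and $Z=\sum_{\mu,\nu}\ket\mu\bra\nu\otimes Z_{\mu\nu}$, it follows that on $\cF_\ell$
\begin{equation}\label{eq:fock}
\Bigl\|\sum_\mu a_\mu^\dagger\otimes Z_\mu\Bigr\|^2\le(\ell+1)\Bigl\|\sum_\mu Z_\mu^\dagger Z_\mu\Bigr\|,
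\qquad
\sum_{\mu,\nu}a_\mu^\dagger a_\nu\otimes Z_{\mu\nu}=\sum_{i=1}^\ell Z^{(i)} .
\end{equation}
Row and column bounds of this kind are familiar from operator Khintchine inequalities~\cite{Buch}.

\subsection{Two systems competing for the same registers}

Fix $k\ge1$, a real polynomial $h$ and $\eps\in(0,1]$. In the rest of this section, implied constants and the meaning of ``sufficiently small'' depend only on $k$, $h$ and $\eps$.

Let $A_\mu:\cG'\to\cG$ and $C:B\to\cG$ be maps between finite-dimensional Hilbert spaces, with
\begin{equation}\label{eq:hyp1}
\sum_\mu A_\mu^\dagger A_\mu\le3I,\qquad\sum_\mu A_\mu A_\mu^\dagger\le\kappa I,\qquad\|C\|^2\le1/\eps .
\end{equation}
For a set $S$ of registers, define
\[
Q=\sum_{\mu,\nu}\ket\mu\bra\nu\otimes A_\mu A_\nu^\dagger,\qquad
X_S=C^\dagger\,h\Bigl(\sum_{i\in S}Q^{(i)}\Bigr)\,C .
\]
Here $Q^{(i)}$ acts on register $i$ and $\cG$, and $X_S$ acts on the registers and $B$. Note that $\|Q\|\le3$. We assume that
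\begin{equation}\label{eq:hyp2}
X_S\le I\qquad\text{whenever }|S|\le k .
\end{equation}

We also use a second copy of $B$, $\cG$ and $\cG'$, carrying the entrywise conjugates $\bar A_\mu$ and $\bar C$. These define operators $\bar Q^{(i)}$ and $\bar X_S$ that involve the \emph{same} registers. By~\eqref{eq:hyp2}, either copy needs $k+1$ registers to reach an eigenvalue above one. The first lemma says that $2k$ registers are too few for both.

\begin{lemma}\label{lem:share}
Assume~\eqref{eq:hyp1} and~\eqref{eq:hyp2}. If $\ell\le2k$ and $\kappa$ is sufficiently small, then
\[
\bigl\|\one[X_{[\ell]}>1+\eps]\ \one[\bar X_{[\ell]}>1+\eps]\bigr\|\le1/2 .
\]
\end{lemma}

\begin{proof}
We have $Q=\mathbf A\mathbf A^\dagger$, where $\mathbf A=\sum_\mu\ket\mu\otimes A_\mu$ has norm at most $\sqrt3$. The operator Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:monogamy}
\|Q^{(i)}\bar Q^{(i)}\|\le3\Bigl\|\sum_\mu(I\otimes\bar A_\mu)(A_\mu^\dagger\otimes I)\Bigr\|
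\le3\Bigl\|\sum_\mu A_\mu A_\mu^\dagger\Bigr\|\le3\kappa .
\end{equation}
For a real function $\varphi$ and $S\subseteq[\ell]$, put
\[
\varphi_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi(X_{S'}),
\]
and define $\bar\varphi_S$ in the same way from the $\bar X_{S'}$. M\"obius inversion gives $\varphi(X_{[\ell]})=\sum_S\varphi_S$.

First let $\varphi$ be a fixed polynomial. Expand $\varphi(X_{[\ell]})$ into words in the letters $C$, $C^\dagger$ and $Q^{(i)}$. Then $\varphi_S$ collects the words whose set of indices $i$ is exactly $S$. Barred letters commute with unbarred letters, except for $Q^{(i)}$ and $\bar Q^{(i)}$ with the same index. In a term of $\varphi_{S_1}\bar\varphi_{S_2}$, move the barred letters to the left, one at a time. If $S_1\cap S_2\ne\emptyset$, some $\bar Q^{(i)}$ arrives next to a $Q^{(i)}$. By~\eqref{eq:monogamy},
\begin{equation}\label{eq:overlap}
\|\varphi_{S_1}\bar\varphi_{S_2}\|\to0\quad\text{as }\kappa\to0,\qquad\text{if }S_1\cap S_2\ne\emptyset,
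\end{equation}
uniformly over all data satisfying~\eqref{eq:hyp1}. The spectra of the $X_S$ lie in a fixed bounded interval. Uniform polynomial approximation therefore extends~\eqref{eq:overlap} to every fixed continuous $\varphi$.

Choose a continuous $\varphi$ that vanishes on $(-\infty,1]$ and equals one on $[1+\eps,\infty)$. By~\eqref{eq:hyp2}, $\varphi_S$ and $\bar\varphi_S$ vanish for $|S|\le k$. Any two larger subsets of $[\ell]$ intersect. Hence $\|\varphi(X_{[\ell]})\varphi(\bar X_{[\ell]})\|\to0$, and this norm bounds the one in the statement.
\end{proof}

\subsection{The tail bound}

Let $g\in\bbR^{2D}$ be a standard Gaussian vector, and set
\begin{equation}\label{eq:W}
A(g)=\sum_\mu g_\mu A_\mu,\qquad W(g)=C^\dagger\,h\bigl(A(g)A(g)^\dagger\bigr)\,C,\qquad
Y(g)=\bigl(W(g)-(1+2\eps)I\bigr)_+ ,
\end{equation}
where $(\cdot)_+$ denotes the positive part.

\begin{lemma}\label{lem:tail}
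Assume~\eqref{eq:hyp1} and~\eqref{eq:hyp2}. If $\kappa$ is sufficiently small, then $\|\E\,Y(g)\otimes\bar Y(g)\|=O(\kappa^{k+1})$.
\end{lemma}

We show that a spectral projector decays from level to level of Fock space, in the manner of a Combes--Thomas estimate~\cite{CT}.

\begin{proof}
Regard functions of $g$ as multiplication operators on the Fock space of $g$. Then $A(g)=A_++A_-$, where $A_+=\sum_\mu a_\mu^\dagger\otimes A_\mu$ and $A_-=\sum_\mu a_\mu\otimes A_\mu$. Consider levels $\ell=O(1)$. By~\eqref{eq:fock} and~\eqref{eq:hyp1}, $A_+$ and $A_+^\dagger$ have norm $O(1)$ there, while $A_-^\dagger$ and $A_-$ have norm $O(\sqrt\kappa)$. In the expansion
\[
A(g)A(g)^\dagger=A_+A_+^\dagger+A_+A_-^\dagger+A_-A_+^\dagger+A_-A_-^\dagger ,
\]
the first term acts on level $\ell$ as $\sum_{i\le\ell}Q^{(i)}$. The middle terms change the level by two and have norm $O(\sqrt\kappa)$. The last term preserves the level and has norm $O(\kappa)$.

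Work on $\cF\otimes B\otimes B$, with $W$ acting on the first copy of $B$ and $\bar W$ on the second. Let $\Pi_j$ project onto level $2j$. Expanding $h$, we find for $0\le j\le k$ that
\begin{equation}\label{eq:blocks}
\bigl\|\Pi_i\,(W\Pi_j-X_{[2j]}\Pi_j)\bigr\|=O\bigl(\kappa^{\max\{1,|i-j|\}/2}\bigr).
\end{equation}
Here $X_{[2j]}$ is restricted to the symmetric subspace, which it preserves. Only the levels $2i$ with $i\le k+\deg h$ are reached. The same statements hold for $\bar W$ and $\bar X_{[2j]}$.

The operators $W$ and $\bar W$ commute. Define the projector and the numbers
\[
\Theta=\one[W>1+2\eps]\ \one[\bar W>1+2\eps],\qquad y_j=\|\Theta\Pi_j\|\le1 .
\]
Fix $j\le k$ and write $X=X_{[2j]}$. Inside the range of $\Pi_j$, let $\Lambda=\one[X\le1+\eps]$ and $\bar\Lambda=\one[\bar X\le1+\eps]$. With $\lambda=\|X\|$,
\[
(W+\lambda)\Theta\Lambda=\Theta\Lambda\,(X+\lambda)\Lambda+\Theta(W-X)\Lambda .
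\]
The left side has norm at least $(1+2\eps+\lambda)\|\Theta\Lambda\|$. The first term on the right has norm at most $(1+\eps+\lambda)\|\Theta\Lambda\|$. So~\eqref{eq:blocks} gives
\[
\eps\,\|\Theta\Lambda\|=O\Bigl(\sum_{i\le k+\deg h}\kappa^{\max\{1,|i-j|\}/2}\,y_i\Bigr),
\]
and the same bound holds for $\|\Theta\bar\Lambda\|$. Now
\[
\Pi_j=\bar\Lambda+\Lambda(\Pi_j-\bar\Lambda)+(\Pi_j-\Lambda)(\Pi_j-\bar\Lambda).
\]
By Lemma~\ref{lem:share}, this implies $y_j\le\|\Theta\bar\Lambda\|+\|\Theta\Lambda\|+y_j/2$. Thus
\begin{equation}\label{eq:recursion}
y_j=O\Bigl(\sum_{i\le k+\deg h}\kappa^{\max\{1,|i-j|\}/2}\,y_i\Bigr),\qquad0\le j\le k .
\end{equation}

We claim that $y_j=O\bigl(\kappa^{\min\{s,(k+1-j)_+\}/2}\bigr)$ for $s=0,\dots,k+1$ and all $j$. This is trivial if $s=0$ or $j>k$. The induction step follows from~\eqref{eq:recursion}, since
\[
\max\{1,|i-j|\}+\min\{s,(k+1-i)_+\}\ge\min\{s+1,k+1-j\}.
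\]
Taking $s=k+1$ and using~\eqref{eq:blocks} with $j=0$, we obtain
\[
\|\Theta W\Pi_0\|=O\Bigl(\sum_{i\le\deg h}\kappa^{i/2}y_i\Bigr)=O\bigl(\kappa^{(k+1)/2}\bigr),
\]
and likewise for $\bar W$. Finally, $0\le Y\otimes\bar Y\le W\Theta\bar W$ for every $g$, and compression to level zero is the expectation over $g$. Therefore
\[
\|\E\,Y\otimes\bar Y\|\le\|\Theta W\Pi_0\|\,\|\Theta\bar W\Pi_0\|=O(\kappa^{k+1}).\qedhere
\]
\end{proof}

\section{Decoding of quantum models}\label{sec:decoding}

Fix $k$ and a model. Restricting $B$ to the support of $\rho$, we may assume that $\rho$ is invertible. We generate Alice's input as $\psi=x/|x|$, with $x\in\bbR^{2D}$ standard Gaussian, and write $\rho_x,\pi_x,L_x$ for $\rho_\psi,\pi_\psi,L_\psi$. The variable $t(x)=|x|^2/(2D)$ is independent of $\psi$ and has mean $1$ and variance $1/D$.

Bob's measurements enter only through
\[
G(u)=D\,\E\bigl[E_{Uz}\bigm|u_z=u\bigr],
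\]
where $z$ is uniform and independent of $U$. For $u$ uniform on the sphere and any bounded function $\varphi$,
\begin{equation}\label{eq:G}
\E_U\sum_z\varphi(u_z)E_{Uz}=\E_u\,\varphi(u)G(u),\qquad\E_uG(u)=I,\qquad0\le G(u)\le DI .
\end{equation}

\subsection{Test functions}

For a unit vector $u$, the amplitude $\langle u|x\rangle\in\bbC$ is a standard Gaussian vector $\zeta$ in $\bbR^2$. We compare the amplitude of Bob's outcome with the density $p_*(\zeta)=|\zeta|^2/2$, taken relative to the Gaussian measure.

Call a smooth function $f:\bbR^2\to\bbR$ \emph{admissible} if it is constant outside a compact set and
\begin{equation}\label{eq:admissible}
\E f|K|^2\le\E|K|^2-|\E K|^2
\end{equation}
for every complex polynomial $K$ on $\bbR^2$ of degree at most $2k$. Write $\osc f=\sup f-\inf f$.

\begin{lemma}\label{lem:tests}
Let $\eta>0$.
\begin{itemize}
\item[(i)] Some admissible $f$ has $\E fp_*=1-\eta$.
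\item[(ii)] There is a smooth $f_0:\bbR^2\to[0,1]$ with $\E f_0(p_*-1)\ge1/e-\eta$ such that $2s(f_0-\E f_0)-s^2$ is admissible for every $s\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a density matrix $\varrho=\sum_j\proj{K_j}$ on the polynomials of degree at most $2k$, put $p_\varrho=\sum_j|K_j|^2$ and $v(\varrho)=\sum_j|\E K_j|^2$. Both are linear in $\varrho$. If $p_\varrho=p_*$, then $|K_j(\zeta)|\le|\zeta|$ everywhere. So each $K_j$ is a linear form, and $v(\varrho)=0$. The density matrices form a compact convex set, and the minimax theorem~\cite{Sion} gives
\[
\sup_{f_1\in C_c^\infty}\ \min_\varrho\ \bigl[1-v(\varrho)+\E f_1(p_*-p_\varrho)\bigr]
=\min_{\varrho:\,p_\varrho=p_*}\bigl[1-v(\varrho)\bigr]=1 .
\]
Choose a real $f_1$ for which the inner minimum is at least $1-\eta$, and take $f=f_1-\E f_1p_*+1-\eta$.

(ii) The variable $p_*(\zeta)$ is exponential with mean one, so $\E(p_*-1)_+=1/e$. Let $f_0$ be a sufficiently close smooth approximation of $\one[p_*>1]$ that equals one outside a compact set. Suppose that $\E|K|^2=1$, and put $w=1-|\E K|^2$. The pure states $K$ and $1$ have trace distance $\sqrt w$, so $\E f_0|K|^2-\E f_0\le\sqrt w$. Now use $2s\sqrt w-s^2\le w$.
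\end{proof}

Fix an admissible $f$ and a number $b$ with $|f|\le b$ and $|\zeta\cdot\nabla f-\Delta f|\le b$. Until the end of Section~\ref{sec:proof}, implied constants depend only on $k$ and $b$ unless indicated. Define
\[
F(x)=\E_u\,f(\langle u|x\rangle)\,G(u).
\]
By~\eqref{eq:G}, $\E\tr\rho_xF(x)=\E\sum_zp'(z|\psi,U)f(\langle u_z|x\rangle)$. Replacing $p'$ by $p$ changes this by at most $\delta\osc f$. Replacing $p$ by $t(x)p=p_*(\langle u_z|x\rangle)/D$ changes it by at most $b\,\E|t-1|$. Hence
\begin{equation}\label{eq:score}
\E\tr\rho_xF(x)\ge\E fp_*-\delta\osc f-b/\sqrt D .
\end{equation}

\subsection{The decoding scheme}

Fix a smooth $\vartheta:\bbR\to[0,1]$ that vanishes below $1/4$ and equals one above $1/2$. For a $k$-decoder $\cR$, put
\[
\tilde L_x=\vartheta(t(x))L_x,\qquad T_\cR(x)=F(x)-\cR^\dagger(\tilde L_x).
\]
Since $\tilde L_x\le L_x$, it suffices to find a decoder for which $\E\tr\rho_xT_\cR(x)$ is at most a small positive number.

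The function $T_\cR$ is smooth, has bounded derivatives, and satisfies
\begin{equation}\label{eq:NT}
\|T_\cR(x)\|\le b+1,\qquad\|(NT_\cR)(x)\|=O(1).
\end{equation}
Indeed, $\|(NF)(x)\|\le b$ by~\eqref{eq:G}. As a function of $y=x/\sqrt{2D}$, the operator $\tilde L_x$ has first and second derivatives of norm $O(1)$ along every unit direction, and its radial derivative vanishes for $|y|\ge1$. Since $N=y\cdot\nabla_y-\Delta_y/(2D)$, we get $\|N\tilde L_x\|=O(1)$. The map $\cR^\dagger$ is a contraction.

For $\beta>0$ define
\[
\Phi(\cR)=\ln\E\tr\exp\bigl(\ln\rho+\beta T_\cR(x)\bigr).
\]
Our decoder is a minimizer $\cR_0$ of $\Phi$ over the compact convex set of $k$-decoders. Let $B'$ be a copy of $B$. For $\Psi\in\cF\otimes B'\otimes B$ we write $\langle T\rangle_\Psi=\bra\Psi T\ket\Psi$, with functions of $x$ acting by multiplication.

\begin{lemma}\label{lem:gibbs}
There is a unit vector $\Psi\in\cF\otimes B'\otimes B$ with $\langle N\rangle_\Psi=O(\beta)$ and
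\[
\E\tr\rho_xT_{\cR_0}(x)\le\frac\chi\beta+\min_\cR\,\langle T_\cR\rangle_\Psi .
\]
\end{lemma}

\begin{proof}
Set
\[
H(x)=\ln\rho+\beta T_{\cR_0}(x)-\Phi(\cR_0)I,\qquad\omega(x)=e^{H(x)},\qquad
\Psi(x)=\sum_j\ket j\otimes\omega(x)^{1/2}\ket j .
\]
Then $\E\tr\omega=1$. Nonnegativity of relative entropy gives
\begin{align*}
0&\le\E\tr\rho_x(\ln\rho_x-H)=\chi-\beta\,\E\tr\rho_xT_{\cR_0}+\Phi(\cR_0),\\
0&\le\E\tr\omega(H-\ln\rho)=\beta\langle T_{\cR_0}\rangle_\Psi-\Phi(\cR_0).
\end{align*}
The derivative of $\Phi$ at $\cR_0$ towards $\cR$ is $\beta\langle T_\cR-T_{\cR_0}\rangle_\Psi$, and it is nonnegative. Adding these three inequalities proves the displayed claim.

The particle number is bounded by a matrix form of the Stroock--Varopoulos argument. For real $s,s'$, Cauchy--Schwarz gives $(e^{s/2}-e^{s'/2})^2\le\frac14(s-s')(e^s-e^{s'})$. In an eigenbasis of $H(x)$, the entries of $\partial_\mu e^{H/2}$ and $\partial_\mu e^H$ are those of $\partial_\mu H$ times the corresponding divided differences. Therefore
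\[
\|\partial_\mu e^{H/2}\|_2^2\le\tfrac14\tr\bigl(\partial_\mu H\,\partial_\mu e^H\bigr).
\]
Summing over $\mu$ and integrating by parts yields $\langle N\rangle_\Psi\le\frac\beta4\,\E\tr(\omega\,NT_{\cR_0})$. This is $O(\beta)$ by~\eqref{eq:NT}.
\end{proof}

\subsection{Decoding states with few particles}

\begin{lemma}\label{lem:few}
For every $\eta>0$ there is $\theta_0>0$, depending only on $k$, $b$ and $\eta$, with the following property. Let $m\ge1$ satisfy $m^{k+1}/D^k\le\theta_0$. For every unit vector $\Psi\in\cF_{\le m}\otimes B'\otimes B$, some $k$-decoder has $\langle T_\cR\rangle_\Psi\le\eta$.
\end{lemma}

\begin{proof}
Put $\kappa=m/D$ and $\theta=D\kappa^{k+1}\le\theta_0$. Since $1/D\le\kappa$ and $\kappa^k\le\theta$, both $\kappa$ and $1/D$ tend to zero with $\theta_0$. We assume $\kappa\le1/2$.

\medskip
\emph{Step 1: Bob names an occupied mode.} Write $a(v)=\sum_\mu v_\mu a_\mu$ for $v\in\bbR^{2D}$. For a unit vector $u$, let
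\[
N_u=a(u)^\dagger a(u)+a(Ju)^\dagger a(Ju).
\]
This is the number operator of the two variables in $\langle u|x\rangle$. For a family of operators $Z_u$ on $\cF$, define
\[
\langle Z_u\rangle_G=\E_u\bra\Psi Z_u\otimes I\otimes G(u)\ket\Psi .
\]
By~\eqref{eq:G}, this functional is positive and unital. Let $w=\langle\one[N_u\ge1]\rangle_G$.

On $\cF_\ell$, equations~\eqref{eq:pi} and~\eqref{eq:fock} give $N_u=\sum_i\pi_u^{(i)}$. The two summands of $\pi_u=\proj u\oplus\proj{\bar u}$ split $N_u$ into commuting counts $N_u^+$ and $N_u^-$. For $s\ge1$ we have $\one[N_u^\pm\ge s]\le\binom{N_u^\pm}{s}$. The right side is a sum of $\binom\ell s$ products of $s$ projectors on distinct registers. Also $\|\E_u\proj u^{\otimes s}\|=\binom{D+s-1}s^{-1}$. So on $\cF_{\le m}$,
\[
\E_u\one[N_u^\pm\ge s]\le\binom ms\binom{D+s-1}s^{-1}I\le\kappa^sI .
\]
Using $G\le DI$, we conclude that
\begin{equation}\label{eq:birthday}
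\langle\one[N_u\ge2s-1]\rangle_G\le2D\kappa^s .
\end{equation}

Let $\Pi_u=\one[N_u\le2k]$, and let $f_u$ be multiplication by $f(\langle u|x\rangle)$. The space $\cF$ is a tensor product of the functions of $\langle u|x\rangle$ and the functions of the remaining coordinates. Admissibility therefore gives $\Pi_uf_u\Pi_u\le\one[N_u\ge1]$. By~\eqref{eq:birthday}, $\langle I-\Pi_u\rangle_G\le2\theta$. Applying Cauchy--Schwarz to $f_u-\Pi_uf_u\Pi_u=(I-\Pi_u)f_u+\Pi_uf_u(I-\Pi_u)$, we get
\begin{equation}\label{eq:step1}
\langle F\rangle_\Psi=\langle f_u\rangle_G\le w+2b\sqrt{2\theta}.
\end{equation}

\medskip
\emph{Step 2: from guessing to a channel.} Take
\[
h(y)=1-\prod_{j=1}^{2k}(1-y/j),
\]
which agrees with $\one[y\ge1]$ on $\{0,\dots,2k\}$. Let $\cG=\cF_{\le m}\otimes B'$, let $\cG'$ be the direct sum of two copies of $\cF_{\le m-1}\otimes B'$, and define the block rows
\[
A_\mu=\frac1{\sqrt{2D}}\begin{pmatrix}a(e_\mu)^\dagger&\ a(Je_\mu)^\dagger\end{pmatrix},
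\]
where $(e_\mu)$ is the standard basis of $\bbR^{2D}$. Then $\sum_\mu A_\mu A_\mu^\dagger=N/D\le\kappa I$. The two diagonal blocks of the positive operator $\sum_\mu A_\mu^\dagger A_\mu$ equal $I+N/(2D)$, so this operator is at most $3I$.

For Gaussian $g$ and $u=g/|g|$ we have $A(g)A(g)^\dagger=t(g)N_u$. The variable $t(g)$ is independent of $u$, and $\E t^j=1+O(1/D)$ for $j\le2k$. By~\eqref{eq:birthday},
\[
\bigl\langle N_u^{2k}\,\one[N_u>2k]\bigr\rangle_G\le\sum_{s>k}(2s)^{2k}\,2D\kappa^s=O(\theta).
\]
It follows that
\begin{equation}\label{eq:poly}
w=\E_g\bra\Psi h\bigl(A(g)A(g)^\dagger\bigr)\otimes G(u)\ket\Psi+O(\theta+1/D).
\end{equation}

Write $\Psi=\sum_jM\ket j\otimes\ket j$, where $M:B\to\cG$ has $\tr M^\dagger M=1$. Consider instruments that map $B$ to $j$ registers, with an outcome $j\in\{0,\dots,k\}$. Their Choi matrices are exactly the families $\tau_j\ge0$ on $R^{\otimes j}\otimes B$ with $\sum_j\tr_{R^{\otimes j}}\tau_j=I$. Applied to $\Psi$, such an instrument gives the subnormalized states $M\tau_jM^\dagger$. Let
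\begin{equation}\label{eq:sdp}
v=\max_{(\tau_j)}\ \sum_{j=0}^k\tr\Bigl[M\tau_jM^\dagger\,h\Bigl(\sum_{i\le j}Q^{(i)}\Bigr)\Bigr].
\end{equation}
We use semidefinite duality, as for the conditional min-entropy~\cite{KRS}. Both the program and its dual are strictly feasible. So there is a Hermitian $\sigma_0$ on $B$ with $\tr\sigma_0=v$ and
\[
M^\dagger\,h\Bigl(\sum_{i\le j}Q^{(i)}\Bigr)M\le I\otimes\sigma_0,\qquad0\le j\le k .
\]
The case $j=0$ says that $\sigma_0\ge0$. For $\eps\in(0,1]$ set
\[
\sigma=\sigma_0+\eps M^\dagger M+\eps I/\dim B,\qquad C=M\sigma^{-1/2}.
\]
Then~\eqref{eq:hyp1} and~\eqref{eq:hyp2} hold, and $\tr\sigma=v+2\eps$.

With $W$ and $Y$ as in~\eqref{eq:W}, the expectation in~\eqref{eq:poly} is
\[
\E\tr\bigl(G^\tp\sigma^{1/2}W\sigma^{1/2}\bigr)\le(1+2\eps)\tr\sigma+\E\tr\bigl(G^\tp\sigma^{1/2}Y\sigma^{1/2}\bigr).
\]
We apply Cauchy--Schwarz to $\sigma^{1/4}G^\tp\sigma^{1/4}$ and $\sigma^{1/4}Y\sigma^{1/4}$. By~\eqref{eq:G},
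\[
\E\|\sigma^{1/4}G^\tp\sigma^{1/4}\|_2^2\le\E\tr\bigl(\sigma(G^\tp)^2\bigr)\le D\tr\sigma .
\]
The quantity $\E\|\sigma^{1/4}Y\sigma^{1/4}\|_2^2$ is the expectation of $\E\,Y\otimes\bar Y$ in the vector $\sum_j\sigma^{1/2}\ket j\otimes\ket j$. By Lemma~\ref{lem:tail} it is $O_\eps(\kappa^{k+1})\tr\sigma$, once $\kappa$ is small in terms of $k$ and $\eps$. Altogether,
\begin{equation}\label{eq:step2}
w\le\bigl(1+2\eps+O_\eps(\sqrt\theta)\bigr)(v+2\eps)+O(\theta+1/D).
\end{equation}

\medskip
\emph{Step 3: the channel returns the state.} Define maps from $\cF$ to $R\otimes\cF$ by
\[
V=\frac1{\sqrt{2D}}\sum_\mu\ket\mu\otimes a_\mu^\dagger,\qquad V'=\frac1{\sqrt{2D}}\sum_\mu\ket\mu\otimes a_\mu .
\]
Their sum is multiplication by the vector $x/\sqrt{2D}$, and $Q=VV^\dagger+J^\tp VV^\dagger J$ on $R\otimes\cF_{\le m}$. We have $V^\dagger V=I+N/(2D)$ and $V'^\dagger V'=N/(2D)$. So on states with at most $m+1$ particles, $V$ and $V^\dagger$ have norm $O(1)$, while $V'$ and $V'^\dagger$ have norm $O(\sqrt\kappa)$. As maps restricted to states with at most $m$ particles, it follows that
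\[
t(x)=(V+V')^\dagger(V+V')=I+O(\sqrt\kappa),\qquad
\frac{xx^\tp}{2D}=(V+V')(V+V')^\dagger=VV^\dagger+O(\sqrt\kappa).
\]
By~\eqref{eq:pi}, $t(x)\pi_x=Q+O(\sqrt\kappa)$ in the same sense, and hence $\pi_x=Q+O(\sqrt\kappa)$.

The operator $Q$ preserves particle number, and $\|\pi_x\|=1$. In any word in the $Q^{(i)}$ we can therefore replace the letters by $\pi_x^{(i)}$, starting from the left. For $j\le k$ this gives, again on states with at most $m$ particles,
\[
h\Bigl(\sum_{i\le j}Q^{(i)}\Bigr)=h\Bigl(\sum_{i\le j}\pi_x^{(i)}\Bigr)+O(\sqrt\kappa)=I-(I-\pi_x)^{\otimes j}+O(\sqrt\kappa).
\]
Take an optimal instrument in~\eqref{eq:sdp} and pad its output with $k-j$ registers in a fixed state. This defines a $k$-decoder $\cR$, and padding can only increase the probability of passing the test. Since $0\le L_x-\tilde L_x\le4(t(x)-1)^2I$, we obtain
\begin{equation}\label{eq:step3}
v\le\bigl\langle\cR^\dagger(\tilde L_x)\bigr\rangle_\Psi+O(\sqrt\kappa)\le1+O(\sqrt\kappa).
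\end{equation}
Combining~\eqref{eq:step1}, \eqref{eq:step2} and~\eqref{eq:step3} gives $\langle T_\cR\rangle_\Psi\le O(\eps)+O_\eps(\sqrt\theta+\sqrt\kappa)$. Choose first $\eps$ and then $\theta_0$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Apply Lemma~\ref{lem:gibbs} with $\beta=(1+\chi)/\eta$. Project the resulting $\Psi$ onto at most $m$ particles and normalize it. By Markov's inequality and~\eqref{eq:NT}, this changes each $\langle T_\cR\rangle_\Psi$ by at most $2(b+1)\sqrt{\langle N\rangle_\Psi/m}$. That is at most $\eta$ for some positive integer $m=O_\eta(1+\chi)$.

By~\eqref{eq:size}, $m^{k+1}/D^k=O_\eta(c^{k+1})$. So Lemma~\ref{lem:few} applies when $c$ is small, and
\[
\E\tr\rho_xT_{\cR_0}(x)\le3\eta .
\]
Condition~\eqref{eq:size} also forces $D\ge1/c$, so we may assume $b/\sqrt D\le\eta$. Now~\eqref{eq:score} gives
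\begin{equation}\label{eq:final}
P_k\ge\E fp_*-\delta\osc f-4\eta ,
\end{equation}
provided that $c$ is small in terms of $k$, $b$ and $\eta$.

For (i), take $f$ from Lemma~\ref{lem:tests}(i). It depends only on $k$ and $\eta$. If also $c\osc f\le\eta$, then $P_k\ge1-6\eta$.

For (ii), use Lemma~\ref{lem:tests}(ii) with $s=1/e-\delta$. One value of $b$ works for all $s$, and $\osc f\le2s$. Thus~\eqref{eq:final} gives
\[
P_k\ge2s(1/e-\eta)-s^2-2s\delta-4\eta\ge s^2-6\eta .
\]
Replacing $\eta$ by $\eta/6$ completes the proof.
\end{proof}

\subsection{Implications}\label{sec:implications}

\subsubsection{The fidelity staircase}

\begin{proof}[Proof of Corollary~\ref{cor:stairs}]
We have $1-1/k<\alpha<k/(k+1)$. The second inequality and Theorem~\ref{thm:main}(i) give $P_k\to1$. For $j\ge k$, padding gives $P_j\ge P_k$. For $j<k$, keep a uniformly random set of $j$ registers. The tests $\pi_\psi^{(i)}$ commute, so $P_j\ge(j/k)P_k$.

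For the matching sequence, use Theorem~\ref{thm:decoys} with $r=k$ and $\eps=1/\ln D$. Its messages have $D^{1-1/k}(\ln D)^{O(1)}\le D^\alpha$ qubits for large $D$.
\end{proof}

The conclusion $P_k\to1$ uses only $\alpha<k/(k+1)$, so it also holds when $1/(1-\alpha)$ is an integer.

\subsubsection{Trading qubits for bits}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
We may assume $d_q\le D$, so that $\chi\le\ln D+D^\alpha$. Fix $k$ with $k/(k+1)>\alpha$. By Theorem~\ref{thm:main}, applied with $\eta/2$, it suffices to show that $P_k\le d_q/D+o(1)$.

For each value of the classical message, a decoder acts as a channel $\cR$ on $\bbC^{d_q}$. Its success probability on input $\psi$ is at most $\|Z_\psi\|$, where $Z_\psi=\cR^\dagger\bigl(\sum_i\pi_\psi^{(i)}\bigr)$. We first bound $\E\|Z_\psi\|$ for one channel.

Let $\tau$ be its normalized Choi state on $R^{\otimes k}\otimes\bbC^{d_q}$. Let $\Gamma$, an operator on $R\otimes\bbC^{d_q}$, be the sum of the $k$ marginals of $\tau$ on one register and the input. Then $\tr_R\Gamma=kI/d_q$. For $i\ne j$, taking the Hilbert--Schmidt norm on registers $i,j$ and the input shows that
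\[
\bigl\|(\Gamma^{(i)})^{1/2}(\Gamma^{(j)})^{1/2}\bigr\|^2\le\tr\bigl[(\tr_R\Gamma)^2\bigr]=k^2/d_q .
\]
The norm of $\sum_i\Gamma^{(i)}$ equals that of the block matrix with entries $(\Gamma^{(i)})^{1/2}(\Gamma^{(j)})^{1/2}$. Hence
\[
\|\Gamma\|_2^2=\tr\Bigl(\tau\sum_i\Gamma^{(i)}\Bigr)\le\|\Gamma\|+\frac{k^2}{\sqrt{d_q}},
\qquad\text{and so}\qquad\|\Gamma\|_2\le1+\frac{k^2}{\sqrt{d_q}} .
\]

Let $\Gamma_\pm$ be the diagonal blocks of $\Gamma$ for $R=\bbC^D\oplus\bbC^D$. Put $\Xi=\Gamma_++\Gamma_-^{\tp_1}$, where $\tp_1$ transposes the factor $\bbC^D$. Then $Z_\psi^\tp=d_q\bra\psi\Xi\ket\psi$. Every $X\ge0$ satisfies $\pm X^{\tp_1}\le I\otimes\tr_1X$. For rank one this follows from the Schmidt decomposition, and the general case follows by linearity. Thus $\tr(\Gamma_+\Gamma_-^{\tp_1})\le k^2/d_q$. The second moment of the Haar measure now gives
\[
\E\|Z_\psi\|_2^2=d_q^2\,\frac{\|\Xi\|_2^2+\|\tr_1\Xi\|_2^2}{D(D+1)}
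\le\frac{d_q^2}{D^2}\Bigl(\|\Gamma\|_2^2+\frac{3k^2}{d_q}\Bigr).
\]
Therefore $\E\|Z_\psi\|\le d_q/D+3k^2/\sqrt D$.

For each unit vector $v$, the map $\psi\mapsto\bra vZ_\psi\ket v$ is a nonnegative quadratic form bounded by $k$ on the sphere. So $\|Z_\psi\|^{1/2}$ is $\sqrt k$-Lipschitz and at most $\sqrt k$. By concentration on the sphere~\cite{Ledoux}, it exceeds its mean by $s$ with probability at most $2e^{-\Omega(s^2D/k)}$. A union bound over the $e^{o(D)}$ classical messages shows that the expected maximum of $\|Z_\psi\|$ is at most $d_q/D+o(1)$.
\end{proof}

\subsubsection{Finite tables and low-rank measurements}

The results apply to finite data tables that are rich enough. Suppose that the preparations form an $\eps$-net of unit vectors, that the bases form an $\eps$-net of unitaries in operator norm, and that a model reproduces each distribution in the table to total variation distance $\eps$. Rounding the inputs to the nets gives a model with $\delta\le3\eps$.

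They also clarify the role of rank in~\cite{SH}. There the compressed dimension grows linearly with the total rank $r$ of all but one POVM element. The example showing that such growth is needed is the identity table, which a classical message of $\lceil\log_2r\rceil$ bits reproduces. Suppose instead that a model reproduces, to total variation distance $\delta_0$, the statistics of all pure states under all measurements made of $r$ orthogonal rank-one projectors and their complement. Restricting to an $r$-dimensional subspace, and merging the last outcome with another one, gives a model of $\bbC^r$. By Theorem~\ref{thm:hybrid}, for large $r$ it needs a \emph{quantum} system of dimension $(1-\eta)r$, even if $r^\alpha$ classical bits are free.

\section{Conclusion}

We have shown that an accurate model of Haar random states and bases, with messages of $D^\alpha$ qubits for a fixed $\alpha<1$, can be decoded into a list of $\lfloor1/(1-\alpha)\rfloor$ registers that contains the state or its conjugate with probability close to one. Away from the thresholds $\alpha=1-1/k$, the decoy models show that this length is optimal and determine the guarantee for every shorter list.

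Our guarantees are averages over the input, the constant in Theorem~\ref{thm:main} is not explicit, and we make no claim that the decoder is efficient. It remains open to close the logarithmic gap at each threshold and to extend Theorem~\ref{thm:hybrid} to $o(D)$ classical bits.

\end{document}
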